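# Consistent and Encoding-Invariant Feature Attributions and Their Cost for Piecewise Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-dependent TreeSHAP needs only one count per node, but its output depends on how a model is written as a tree. Interventional SHAP has no such dependence, but it is expensive for deep trees and large background data. We ask which other attribution rules exist and what they cost. We consider rules that take a prediction function, an instance and a background distribution, and that are defined for any number of features. We impose five axioms: local accuracy, neglect of unused features, consistency, symmetry, and invariance under re-encoding of single features. We assume neither a cooperative game, nor linearity, nor a particular base value. Our main result is that these rules are exactly those generated by an exchangeable random partition and order of the features. Among them, interventional SHAP is the only one whose base value is the mean prediction. SHAP for the product of the marginals is the only one that can be computed exactly from polynomial-size background statistics on trees of unbounded depth. Each rule has a width $\kappa$. If $\kappa$ is finite, the number of arithmetic operations needed to explain $s$ instances against $s$ background rows on a piecewise linear tree is $s^{\kappa+1}$ times a polynomial in the model size. Under the Strong Exponential Time Hypothesis, no high-precision algorithm that is polynomial in the model size has a smaller exponent.

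## 1 Introduction

SHAP values (Lundberg and Lee 2017) are a standard way to explain predictions of tree models, and two algorithms dominate their use. Path-dependent TreeSHAP (Lundberg et al. 2020) replaces the background data by node counts. It is fast, but two trees computing the same function can receive different explanations. Interventional SHAP depends on the model only through its predictions. Its basic algorithm, however, compares every explained instance with every background row.

Zern, Broelemann, and Kasneci (2023) narrowed this gap. They extended interventional SHAP to piecewise linear regression trees and replaced the background data by precomputed covers and mean vectors. These statistics are exponential in the depth, and their paper ends with a trade-off: node counts remain cheaper, while interventional SHAP avoids their inconsistencies.

Later work has kept the definition of the attribution and improved the algorithm. One could instead change the definition. Is there a rule that behaves as well as interventional SHAP and needs no more than a few numbers per node?

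Answering this requires a list of all well-behaved rules, and the uniqueness theorems for the Shapley value do not supply one. They apply only after a model has been converted into a cooperative game, and different conversions give different attributions (Sundararajan and Najmi 2020; Merrick and Taly 2020). A rule need not come from a game at all.

In this work, we state the axioms directly for models and data and find all of their solutions. We then determine how the cost of each solution grows with the data.

### 1.1 Contribution

We call a rule *admissible* if it is defined for every number of features and satisfies the five axioms of Section 3.1. Our contributions are as follows:

1. We classify the admissible rules (Theorem 1). Each one splits the features into random groups, draws one background row per group, and inserts the values of the instance in a random order. In particular, linearity in the model follows from the axioms.
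2. We show that interventional SHAP is the only admissible rule whose base value is the mean prediction (Corollary 1). This characterization also holds for each fixed number of features (Theorem 2). The interventional contribution function is thus derived rather than assumed.
3. We show that every admissible rule except one must retain the entire background distribution, already for a conjunction of binary features (Theorem 4). The exception is SHAP for the product of the marginals.
4. We assign a width to each admissible rule. It governs the cost of exact evaluation on piecewise linear trees (Theorem 3). The resulting exponent in the data size is optimal for high-precision algorithms with polynomial dependence on the depth, assuming the Strong Exponential Time Hypothesis (Theorem 5).

Section 2 fixes notation. Section 3 presents the axioms and the classification, Section 4 treats computational cost, and Section 5 concludes. The proofs are in the appendix.

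### 1.2 Related Work

**Axioms for Attribution** Young (1985) characterized the Shapley value of a game by efficiency, symmetry and strong monotonicity. This is the source of the consistency axiom of SHAP. Weber (1988) characterized random-order values among linear values, and Moulin and Vohra (2003) represented additive cost sharing methods by flows.

The closest characterizations concern a *single* reference point. Sprumont (1998) and Wang (2003) used invariance under increasing transformations to characterize the Shapley–Shubik rule and random-order methods among additive rules. Friedman and Moulin (1999) used scale invariance and demand monotonicity, and Sundararajan and Najmi (2020) transferred their result to baseline Shapley values. Christiansen (2023) gave a related characterization. Taimeskhanov and Garreau (2025) represented linear, continuous attribution methods by measures. All of these results assume additivity in the model, and none determines how a background distribution may be used.

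**Choice of the Background** Datta, Sen, and Zick (2016) intervene with independently drawn feature values. Janzing, Minorics, and Blöbaum (2020) argue on causal grounds for interventional expectations. Merrick and Taly (2020) treat the reference distribution as a modelling choice. In our classification, the joint distribution and the product of its marginals are the two extreme cases.

**Algorithms for Trees** Filom et al. (2024) give equivalent trees on which path-dependent TreeSHAP disagrees. Polynomial-time algorithms for independent features are known (Van den Broeck et al. 2021; Arenas et al. 2021). Wettenstein, Nadel, and Boker (2026) reduce the depth dependence of aggregated interventional SHAP to about $2^d$ per leaf and ask whether it can be made polynomial. Our lower bounds address this question for all admissible rules at once.

## 2 Preliminaries

**Notation** We write $[k]=\{1,\dots,k\}$, and $N=[n]$ is the set of features. A *background* $D$ is the empirical distribution of a list of $b$ rows in $\mathbb R^n$. Lists with the same empirical distribution are identified. Trees use splits $z_j\le\theta$ and have $l$ nodes and depth $d\ge1$. The number of explained instances is $m$. For an instance $x$, we set

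$$\Delta_i f(z)=f(x_i,z_{N\setminus\{i\}})-f(z). \tag{1}$$

### 2.1 SHAP Values

For a total order $\prec$ on the features, let $S_i=\{j\in N: j\prec i\}$. Consider

$$\Phi_i(f,x,D)=\mathbb E\big[\Delta_i f(x_{S_i},R_{N\setminus S_i})\big], \tag{2}$$

where $\prec$ is uniformly random and $R$ is an independent random reference point. Drawing $R$ from $D$ gives *interventional SHAP*. Drawing $R$ from the product of the marginals of $D$ gives what we call *independent SHAP*.

### 2.2 Exchangeable Partitions

A random structure on $\mathbb N$ is *exchangeable* if its law is invariant under permutations of finitely many elements. We need one consequence of Kingman's representation theorem (Kingman 1978; Pitman 2006, Theorem 2.2): in an exchangeable partition of $\mathbb N$, almost surely every block $B$ with more than one element has a positive limiting frequency $\lim_{M\to\infty}|B\cap[M]|/M$.

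## 3 Framework

### 3.1 Axioms for Attribution Rules

For each $n\ge1$, fix a class of functions $\mathbb R^n\to\mathbb R$ that contains all trees with constant leaves. It may consist of these trees alone, of all ensembles of piecewise linear trees, or of all functions.

A *rule* assigns a vector $\Phi(f,x,D)\in\mathbb R^n$ to every function $f$ in the class, every instance $x$ and every background $D$. Its argument is a function, so it cannot depend on the tree structure. Path-dependent TreeSHAP is therefore not a rule in this sense.

An *encoding* is a map $g(z)=(g_1(z_1),\dots,g_n(z_n))$ in which each $g_j$ is a univariate tree with constant leaves. Binning and weight-of-evidence coding are examples. A rule is *admissible* if the following hold whenever the models involved belong to the class:

- **(A1) Local accuracy:** the *base value* $\beta(f,D)=f(x)-\sum_i\Phi_i(f,x,D)$ does not depend on $x$.
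- **(A2) Unused features:** if $n\ge2$ and $f$ does not depend on feature $n$, then $\Phi_n(f,x,D)=0$. Deleting this feature from $f$, $x$ and $D$ leaves the other attributions unchanged.
- **(A3) Consistency:** if $\Delta_i f(z)\ge\Delta_i f'(z)$ for all $z$, then $\Phi_i(f,x,D)\ge\Phi_i(f',x,D)$.
- **(A4) Symmetry:** permuting the features of $f$, $x$ and $D$ permutes the attributions in the same way.
- **(A5) Encoding invariance:** $\Phi(f\circ g,x,D)=\Phi(f,g(x),g(D))$ for every encoding $g$.

Axiom (A5) says that preprocessing of single features may be regarded as part of the model or as part of the data.

### 3.2 Classifying the Admissible Rules

A *scheme* is an exchangeable random pair $(\Pi,\prec)$, where $\Pi$ is a partition of $\mathbb N$ and $\prec$ is a total order on $\mathbb N$. A scheme *generates* a rule as follows:

1. Draw $(\Pi,\prec)$.
2. Draw an independent row from $D$ for each block of $\Pi$.
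3. Let $R_j$ be the $j$-th entry of the row drawn for the block containing $j$.
4. Define $\Phi$ by (2), with this $R$ and this $\prec$.

An exchangeable order is uniform on every finite set. Hence the partition with one block generates interventional SHAP, and the partition into singletons generates independent SHAP. Another example assigns each feature independently and uniformly to one of $k$ groups. The order may depend on the partition, for instance by inserting one group after another.

**Theorem 1.** *A rule defined for all $n\ge1$ is admissible if and only if it is generated by a scheme. The rule determines the law of $\Pi$.*

In particular, every admissible rule is linear in $f$, so ensembles can be explained tree by tree. Establishing linearity is the main part of the proof. We first add many unused features and show that they force the base value to be linear. We then place many copies of two models on slightly overlapping sets of features. A failure of additivity would accumulate over the copies faster than consistency allows.

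### 3.3 Interventional SHAP

A single test identifies the two extreme rules. Let $f_\oplus(z_1,z_2)$ be $1$ if exactly one argument is positive and $0$ otherwise. Let $D_\oplus$ consist of the rows $(0,0)$ and $(1,1)$.

**Corollary 1.** *An admissible rule is interventional SHAP if and only if $\beta(f_\oplus,D_\oplus)=0$. It is independent SHAP if and only if $\beta(f_\oplus,D_\oplus)=\frac12$. Consequently, interventional SHAP is the only admissible rule whose base value is determined by $D$ and the predictions on the rows of $D$.*

If the base value is prescribed to be the mean prediction, the number of features need not vary.

**Theorem 2.** *Fix $n$. Interventional SHAP is the only rule on $n$ features that satisfies (A3), (A4), (A5) and*

$$\sum_{i\in N}\Phi_i(f,x,D)=f(x)-\mathbb E_{r\sim D}[f(r)]. \tag{3}$$

### 3.4 Discussion

**Independence of the Axioms** Each axiom is needed in Theorem 1. The following rules violate only the axiom named:

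- (A1): twice interventional SHAP.
- (A2): interventional SHAP for even $n$ and independent SHAP for odd $n$.
- (A3): independent SHAP minus its average over the instances in $D$.
- (A4): formula (2) with $R\sim D$ and the fixed order $1\prec2\prec\cdots$.
- (A5): formula (2) with a uniform order and $R$ the coordinatewise lower median of $D$.

The third rule satisfies (3). For the conjunction of three binary features, the instance $(1,1,1)$ and the rows $(1,1,0)$ and $(0,0,1)$, it gives $\frac1{24}(7,7,10)$. Interventional SHAP gives $\frac1{24}(6,6,12)$, so the rule violates (A3) by Theorem 2. The last rule is invariant under nondecreasing encodings. It is therefore essential that (A5) includes non-monotone ones.

**Linearity Needs More Than Two Features** For rules defined only for $n\le2$, the axioms have nonlinear solutions. Let $I(z)=\Delta_1f(z_1,x_2)-\Delta_1f(z)$, which treats the two features symmetrically. Let $R,R'$ be independent draws from the product of the marginals. Add $(h,-h)$ to independent SHAP, where

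$$h=\tfrac18\,\mathbb E\big[\,|I(R)-I(R'_1,R_2)|-|I(R)-I(R_1,R'_2)|\,\big].$$

If $\Delta_1f$ increases pointwise and $I$ changes to $I'$, then independent SHAP for feature 1 increases by at least $\frac12\mathbb E|I(R)-I'(R)|$. The term $h$ changes by at most that amount. So (A3) holds, and the other axioms are immediate. However, $h$ is not identically zero and is unchanged when $f$ is negated.

## 4 Computational Cost

The *width* of an admissible rule is

$$\kappa=\sup\big\{k\ge0:\ \mathbb P(\Pi\text{ has at least }k\text{ blocks with more than one element})>0\big\}. \tag{4}$$

Independent SHAP is the only rule of width $0$, and interventional SHAP has width $1$. The rule with $k$ random groups has width $k$. A mixture of these rules over all $k$ has infinite width.

### 4.1 Rules of Finite Width

A linear leaf, multiplied by the indicator of its region, is a sum of $n+1$ products $\prod_{j\in J}h_j(z_j)$ with $|J|\le d+1$. By linearity it suffices to treat one such product.

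Give the singletons of $\Pi$ the color $0$, and give the other blocks distinct, uniformly random colors from $[\kappa]$. Fix $i\in J$ and disjoint subsets of $J\setminus\{i\}$ of sizes $\alpha=(\alpha_0,\dots,\alpha_\kappa)$. Let $w_{|J|}(c,\alpha)$ be the probability that

- feature $i$ has color $c$,
- the chosen subsets come after $i$ and have colors $0,\dots,\kappa$, respectively, and
- the remaining features of $J$ come before $i$.

By exchangeability, this probability depends only on $|J|$, $c$ and $\alpha$. For $\kappa=0$ these are the weights $\omega$ in Proposition 1 of Zern, Broelemann, and Kasneci (2023).

**Algorithm 1: Attributions of a Product**

> **Input:** factors $h_j$ for $j\in J$, their means $\bar h_j$ under $D$, instance $x$, background $D$
>
> **Output:** attributions $\hat\phi_i$ for $i\in J$, initialized to zero
>
> For each of the $b^\kappa$ tuples of rows $(r^1,\dots,r^\kappa)$:
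>
> 1. Set $a_{j,0}=\bar h_j$ and $a_{j,c}=h_j(r^c_j)$ for $j\in J$ and $c\in[\kappa]$.
> 2. For each $i\in J$, expand $\prod_{j\in J\setminus\{i\}}\big(h_j(x_j)+\sum_{c=0}^\kappa a_{j,c}t_c\big)=\sum_\alpha Q_{i,\alpha}t^\alpha$.
> 3. For each $i\in J$, add $b^{-\kappa}\sum_{c,\alpha}w_{|J|}(c,\alpha)\,(h_i(x_i)-a_{i,c})\,Q_{i,\alpha}$ to $\hat\phi_i$.

**Theorem 3.** *Fix an admissible rule of finite width $\kappa$, and suppose its weights $w_1,\dots,w_{d+1}$ are given. The attributions of $m$ instances for a piecewise linear tree can be computed exactly with*

$$O\big(b(l+n)+m\,b^\kappa\,l\,n\,d^{\kappa+3}\big)$$

*arithmetic operations. For $\kappa=0$, the background enters only through two numbers per split and one per feature. With constant leaves, $b$ and one count per split suffice.*

### 4.2 Limits of Aggregating Background Data

Both lower bounds use the conjunction $f_d(z)=\prod_{j=1}^d\mathbf 1[z_j>0]$. It is a tree of depth $d$ with $d+1$ constant leaves.

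**Theorem 4.** *Let $\Phi$ be an admissible rule other than independent SHAP. A background $D$ on $\{0,1\}^d$ is determined by the attributions $\Phi(f_d,x,D)$, $x\in\{0,1\}^d$. Hence any summary from which they can be recovered exactly takes at least $(2^d/b)^b$ different values on backgrounds with $b$ rows.*

For $b=2^{\lfloor d/2\rfloor}$, such a summary needs $2^{\Omega(d)}$ bits. Thus independent SHAP is the only admissible rule for which $\mathrm{poly}(l,n,\log b)$ bits suffice on all trees with constant leaves.

The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a clause length for which satisfiability on $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$ (Impagliazzo and Paturi 2001).

**Theorem 5.** *Assume SETH. Let $\Phi$ be an admissible rule of width at least $k\ge1$, and let $\varepsilon>0$. No algorithm, given at most $s$ instances and $s$ background rows in $\{0,1\}^d$, computes all attributions of $f_d$ to additive error $2^{-d^2}$ in time $s^{k+1-\varepsilon}\,\mathrm{poly}(d)$.*

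Table 1 summarizes the results. The lower bounds concern exact or high-precision values on trees of unbounded depth. They do not exclude approximation by sampling, or aggregation at small depth.

| Admissible rule | Width | Base value always the mean prediction | Statistics needed for $f_d$ | Exponent of $s$ |
|---|---|---|---|---|
| Independent SHAP | $0$ | no | $d$ marginals | $1$ |
| Interventional SHAP | $1$ | yes | all of $D$ | $2$ |
| Other, finite width | $\kappa\ge1$ | no | all of $D$ | $\kappa+1$ |
| Other, infinite width | $\infty$ | no | all of $D$ | unbounded |

Table 1: The admissible rules and their cost. Optimality of the exponents above $1$ is in the sense of Theorem 5.

## 5 Conclusion

We have described all attribution rules that are defined for any number of features and satisfy (A1)–(A5). Exactly one of them explains the deviation from the mean prediction, namely interventional SHAP. Exactly one can be computed from small statistics at every depth, namely independent SHAP. Since the two differ, the trade-off observed by Zern, Broelemann, and Kasneci (2023) cannot be removed by choosing another admissible rule. Classifications for interaction values, and for rules that are invariant only under monotone encodings, remain open.

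## A Proofs

Lemmas 1–6 lead to Theorem 1, and in them $\Phi$ is an admissible rule. Lemma 7 is used for the lower bounds.

### A.1 The Classification

We first pass to a finite problem. A *table* is a function $F\colon\{0,\dots,b\}^n\to\mathbb R$. The label $0$ stands for the instance, and the labels $1,\dots,b$ stand for the rows. Write $y^S$ for $y$ with the entries in $S$ set to zero, and put $\Delta_iF(y)=F(y^{\{i\}})-F(y)$.

Let $\rho(t)=\min\{b,\max\{0,\lceil t\rceil\}\}$, applied coordinatewise. Let $U_b$ be the background with rows $(k,\dots,k)$ for $k\in[b]$. Define

$$\Psi(F)=\Phi(F\circ\rho,0,U_b),\qquad \beta(F)=F(0)-\sum_i\Psi_i(F). \tag{5}$$

Given $f$, rows $r^1,\dots,r^b$ and $r^0=x$, apply (A5) to the encoding $g_j(t)=r_j^{\rho(t)}$. This gives

$$\Phi(f,x,D)=\Psi(F)\quad\text{for}\quad F(y)=f(r_1^{y_1},\dots,r_n^{y_n}). \tag{6}$$

It therefore suffices to determine $\Psi$.

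The map $\Psi$ inherits (A2), (A3) and (A4). By (A2) and (A4), we have $\Psi(0)=0$, and unused features can be inserted at any position without changing $\beta$ or the other attributions. Applying (A3) in both directions gives

$$\Psi_i(F+G)=\Psi_i(F)\quad\text{if }G\text{ does not depend on feature }i. \tag{7}$$

Finally, suppose $\tau$ fixes $0$ and maps $[b']$ onto $[b]$ with fibers of equal size. Then $\tau(U_{b'})=U_b$, so (A5) gives

$$\Psi(F\circ\tau)=\Psi(F). \tag{8}$$

**Lemma 1.** *The value $\beta(F)$ depends only on the restriction of $F$ to $[b]^n$ and is nondecreasing in it. Moreover, $\beta(0)=0$ and $\beta(F+c)=\beta(F)+c$ for constants $c$.*

*Proof.* By (A1), we may compute $\beta(F)$ at the instance $(1,\dots,1)$. The encoding $\rho_1=\max\{1,\rho\}$ fixes this instance and $U_b$. By (A5), we may then replace $F\circ\rho$ by $F\circ\rho_1$, which depends only on the restriction of $F$ to $[b]^n$.

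Let $u$ be the indicator of $[b]^n$, and let $H\le0$. Then $\Delta_i(Hu)=-Hu\ge0$, so $\Psi_i(F+Hu)\ge\Psi_i(F)$ for all $i$. Summing over $i$ gives $\beta(F+H)=\beta(F+Hu)\le\beta(F)$. The remaining claims follow from $\Psi(0)=0$ and (7). □

**Lemma 2.** *For each $n$ and $b$ there is a probability distribution $\mu$ on $[b]^n$ with $\beta(F)=\sum_y\mu(y)F(y)$.*

*Proof.* We show that $\beta(F+H)=\beta(F)+\beta(H)$. After subtracting a constant, we may assume $-c\le H\le0$. Regard $F$ and $H$ as tables on $M>n$ features, and let $u$ be the indicator of $[b]^M$. For $G\in\{0,F\}$, put

$$a_j(G)=\Psi_j(G+Hu)-\Psi_j(G),\qquad a'_j(G)=\Psi_j(G-cu)-\Psi_j(G).$$

Since $0\le\Delta_j(Hu)\le\Delta_j(-cu)$, consistency gives $0\le a_j(G)\le a'_j(G)$. By Lemma 1,

$$\sum_{j=1}^M a_j(G)=\beta(G)-\beta(G+H),\qquad\sum_{j=1}^M a'_j(G)=c.$$

Symmetry gives $a'_j(0)=c/M$ for all $j$. For $j>n$, equation (7) gives $a_j(F)=a_j(0)$ and $a'_j(F)=a'_j(0)$. Hence $\sum_{j\le n}a'_j(G)=cn/M$ for both choices of $G$, and

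$$|\beta(F)+\beta(H)-\beta(F+H)|=\Big|\sum_{j\le n}a_j(F)-\sum_{j\le n}a_j(0)\Big|\le\frac{cn}{M}.$$

The left side does not depend on $M$, so it vanishes.

Each map $t\mapsto\beta(t\mathbf 1_{\{y\}})$ is now additive and nondecreasing. It is therefore linear, with a slope $\mu(y)\ge0$. The slopes vanish outside $[b]^n$ and sum to $\beta(1)=1$. □

For a table $F$ on $n$ features and a tuple $e=(e_1,\dots,e_n)$ of distinct elements of $[M]$, let $F[e](y)=F(y_{e_1},\dots,y_{e_n})$. By (A2) and (A4), we have $\Psi_{e_i}(F[e])=\Psi_i(F)$, and features outside $e$ receive zero.

**Lemma 3.** *Consider a finite family of tuples $e$, no two members of which share more than one feature. For any tables $F_e$,*

$$\Psi\Big(\sum_eF_e[e]\Big)=\sum_e\Psi(F_e[e]).$$

*Proof.* Fix a feature $j$ and let $G=\sum_{e\ni j}F_e[e]$. By (7), it suffices to prove

$$\Psi_{j'}(G)=\sum_{e\ni j}\Psi_{j'}(F_e[e]) \tag{9}$$

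for $j'=j$. A feature $j'\ne j$ occurs in at most one summand of $G$, so (9) holds for it by (7). The sum of (9) over all $j'$ holds by Lemma 2. Hence (9) also holds for $j'=j$. □

A *path* on $M$ features is a pair $(y,\prec)$ with $y\in[b]^M$ and $\prec$ a total order on $[M]$. It sets the entries of $y$ to zero in the order $\prec$. The increment of a table $H$ at feature $j$ is

$$\delta_j(H;y,\prec)=\Delta_jH(y^{S_j}).$$

**Lemma 4.** *For tables $G,H$ on $M$ features and $V\subseteq[M]$,*

$$\Big|\sum_{j\in V}\big(\Psi_j(G+H)-\Psi_j(G)\big)\Big|\le\max_{(y,\prec)}\Big|\sum_{j\in V}\delta_j(H;y,\prec)\Big|.$$

*Proof.* For every $y\in\{0,\dots,b\}^M$, let $p(y)=\max_\prec\sum_{j\in V}\Delta_jH(y^{S_j})$. Then $p(0)=0$.

Take an optimal order for $y^{\{j\}}$. Moving $j$ to the front does not change its value, because the $j$-th entry is already zero. Using the resulting order for $y$ gives

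$$p(y)\ge\mathbf 1[j\in V]\,\Delta_jH(y)+p(y^{\{j\}}).$$

Thus $\Delta_j(-p)\ge\Delta_jH$ for $j\in V$, and $\Delta_j(-p)\ge0$ for $j\notin V$. Consistency and Lemma 2 yield

$$\sum_{j\in V}\big(\Psi_j(G+H)-\Psi_j(G)\big)\le\sum_{j=1}^M\big(\Psi_j(G-p)-\Psi_j(G)\big)=\beta(p)\le\max_{y\in[b]^M}p(y).$$

For the opposite sign, apply this to $G+H$ and $-H$. □

The next proof plants random copies on a sparse hypergraph and then compares against all orders at once. This device comes from work on orderings of graphs (Nešetřil and Rödl 1978; Angel, Kechris, and Lyons 2014).

**Lemma 5.** *For all tables $F,H$ of the same format, $\Psi(F+H)=\Psi(F)+\Psi(H)$.*

*Proof.* Fix $i\in[n]$ and put $\xi=\Psi_i(F+H)-\Psi_i(F)-\Psi_i(H)$. Let $q\ge n$ be prime. We use the $nq$ features $[n]\times\mathbb Z_q$ and the $q^2$ tuples

$$e(a,a')=\big((j,a+ja')\big)_{j\in[n]},\qquad a,a'\in\mathbb Z_q.$$

Two members of this family share at most one feature. Each tuple meets $V=\{i\}\times\mathbb Z_q$ exactly in its $i$-th entry.

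Choose independent uniform signs $\sigma_e$, and set

$$(F_e,F'_e)=\begin{cases}(F,\,F+H)&\text{if }\sigma_e=1,\\(H,\,0)&\text{if }\sigma_e=-1.\end{cases}$$

Let $G=\sum_eF_e[e]$ and $G'=\sum_eF'_e[e]$. By Lemma 3,

$$X:=\sum_{j\in V}\big(\Psi_j(G')-\Psi_j(G)\big)=\sum_e\big(\Psi_i(F'_e)-\Psi_i(F_e)\big),$$

so $\mathbb E X=q^2\xi/2$. On the other hand, $G'-G=\sum_e\sigma_eH[e]$, and Lemma 4 gives

$$|X|\le\max_{(y,\prec)}\Big|\sum_e\sigma_e\,\delta_{e_i}(H[e];y,\prec)\Big|.$$

For each of the $b^{nq}(nq)!$ paths, the coefficients of the signs are deterministic. They form a vector of Euclidean norm at most $2q\|H\|_\infty$.

For a finite set $T$ of vectors, the standard maximal inequality gives $\mathbb E\max_{t\in T}|\langle\sigma,t\rangle|\le\max_{t\in T}\|t\|_2\sqrt{2\ln(2|T|)}$ (Boucheron, Lugosi, and Massart 2013, Section 2.5). Therefore

$$\frac{q^2}{2}|\xi|\le2q\|H\|_\infty\sqrt{2\ln\big(2b^{nq}(nq)!\big)}=O\big(q^{3/2}\sqrt{\log q}\big).$$

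Letting $q\to\infty$ shows that $\xi=0$. □

We say that a random path $(Y,\prec)$ *represents* $\Psi$ for $(n,b)$ if $\Psi_i(F)=\mathbb E\,\delta_i(F;Y,\prec)$ for all $i$ and all tables of that format. The following step is the usual flow decomposition (Weber 1988; Moulin and Vohra 2003).

**Lemma 6.** *For all $n$ and $b$, some random path represents $\Psi$.*

*Proof.* The value $\Psi_i(F)$ is an additive, nondecreasing function of $\Delta_iF$. The difference $\Delta_iF$ can be any function supported on $\{y:y_i\ne0\}$. As in Lemma 2, there are numbers $\lambda(y,i)\ge0$ with

$$\Psi_i(F)=\sum_{y:\,y_i\ne0}\lambda(y,i)\,\Delta_iF(y).$$

Regard $\lambda(y,i)$ as a flow on the arc from $y$ to $y^{\{i\}}$. For $y\ne0$, inserting $F=\mathbf 1_{\{y\}}$ into (5) shows that the outflow at $y$ equals $\mu(y)$ plus the inflow.

Start a walk at $Y\sim\mu$. At each $y\ne0$, choose an outgoing arc with probability proportional to its flow. By induction on the number of zero entries, the probability of visiting $y\ne0$ equals its outflow. So each arc is used with probability equal to its flow, and the walk reaches $0$. Let $\prec$ be the order in which the walk sets the entries to zero. □

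*Proof of Theorem 1.* Suppose first that a scheme generates $\Phi$. The sum of (2) over $i$ telescopes to $f(x)-\mathbb Ef(R)$, which gives (A1). Axioms (A2) and (A3) hold term by term, and (A4) follows from exchangeability. Encodings commute with assembling a point from entries of several rows, which gives (A5).

Now let $\Phi$ be admissible. For each $M$, take a random path representing $\Psi$ for $(M,M!)$. Apply independent uniform permutations to its features and to its labels. By (A4) and (8), the result $(Y,\prec_M)$ still represents $\Psi$.

Let $\Pi_M$ be the partition of $[M]$ into classes of equal labels in $Y$. The law of $(\Pi_M,\prec_M)$ is invariant under permutations of $[M]$. Given this pair, the labels of the blocks are a uniform sample without replacement from $[M!]$.

For each $n$, the restriction of $(\Pi_M,\prec_M)$ to $[n]$ takes finitely many values. By a diagonal argument, there is a subsequence along which all these restrictions converge in law. The limits are compatible with restriction and invariant under permutations. By Kolmogorov's extension theorem, they define a scheme $(\Pi,\prec)$.

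Fix $n$ and $b$, and let $M\ge\max\{n,b\}$. Choose $\tau\colon[M!]\to[b]$ with fibers of equal size. By (A2) and (8), the labels $\tau(Y_1),\dots,\tau(Y_n)$ and the restriction of $\prec_M$ represent $\Psi$ for $(n,b)$.

At most $n$ blocks meet $[n]$. Sampling their labels with replacement changes the law by at most $n^2/M!$ in total variation, and it makes their images under $\tau$ independent and uniform on $[b]$. Passing to the limit, $\Psi$ is represented by $\prec$ together with independent uniform labels on the blocks of $\Pi$. By (6), the scheme generates $\Phi$.

Finally, take any scheme generating $\Phi$ and any partition $\pi$ of $[n]$. Let $F$ indicate that the classes of equal labels form $\pi$. Then $\beta(F)$ tends to $\mathbb P(\Pi|_{[n]}=\pi)$ as $b\to\infty$. Hence $\Phi$ determines the law of $\Pi$. □

### A.2 Interventional SHAP

*Proof of Corollary 1.* By Theorem 1,

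$$\beta(f_\oplus,D_\oplus)=\mathbb Ef_\oplus(R)=\tfrac12\,\mathbb P(1\text{ and }2\text{ lie in different blocks}).$$

By exchangeability, this is $0$ exactly when $\Pi$ almost surely has one block. It is $\frac12$ exactly when $\Pi$ almost surely consists of singletons. For the last claim, note that $f_\oplus$ agrees with the zero function on the rows of $D_\oplus$. □

*Proof of Theorem 2.* Interventional SHAP has the stated properties. For any rule that has them, (6) and (7) remain valid, and $\Psi$ satisfies (A3) and (A4). Let $W$ be the set of points $y$ that contain two different nonzero labels.

We first show that $\Psi(F)=\Psi(F')$ whenever $F=F'$ outside $W$. Let $H(y)$ be the number of nonzero entries of $y$ if $y\in W$, and $0$ otherwise. If $y\in W$ and $y_i\ne0$, then $\Delta_i(-H)(y)\ge1$. At all other points, both $\Delta_iH$ and $\Delta_i(F-F')$ vanish.

For $c=2\|F-F'\|_\infty$, consistency therefore shows that $\Psi(F-cH)$ dominates both $\Psi(F)$ and $\Psi(F')$ componentwise. By (3), the three vectors have the same sum. Hence they are equal.

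Apply Möbius inversion on each cube $\{0,k\}^n$. By the previous step, we may then assume

$$F=F(0)+\sum_{\emptyset\ne T\subseteq N}F_T,\qquad F_T(y)=\sum_{k=1}^ba_{T,k}\prod_{j\in T}\mathbf 1[y_j=k].$$

We now follow the induction of Young (1985), on the number of nonzero terms $F_T$. Suppose $i\notin T$ for some nonzero term. Deleting that term does not change $\Psi_i(F)$, by (7), so this value is determined by induction.

The table is symmetric in the remaining features, which are those lying in every such $T$. These features receive equal attributions, and (3) determines their common value. This also covers the case without nonzero terms. So at most one rule has the stated properties. □

### A.3 Computational Cost

*Proof of Theorem 3.* For each split $z_j\le\theta$, compute the means of $\mathbf 1[r_j\le\theta]$ and $r_j\mathbf 1[r_j\le\theta]$ over all of $D$. Also compute the mean of each feature. This takes $O(b(l+n))$ operations. Up to a scalar, each factor $h_j$ is the indicator of an interval, possibly multiplied by $z_j$. Its mean is thus obtained by one subtraction. For constant leaves, only the indicators occur.

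Consider a product $\prod_{j\in J}h_j$. Features outside $J$ receive zero. Condition on the colors $\chi(j)$, on the order, and on the rows drawn for the colors $1,\dots,\kappa$. Features of color $0$ read independent rows. The conditional expectation of the integrand in (2) is therefore

$$\big(h_i(x_i)-a_{i,\chi(i)}\big)\prod_{j\in J,\;j\prec i}h_j(x_j)\prod_{j\in J,\;i\prec j}a_{j,\chi(j)}.$$

Each term in the expansion in Algorithm 1 chooses which features follow $i$ and which colors they have. The probability of this choice together with $\chi(i)=c$ is $w_{|J|}(c,\alpha)$. This proves correctness.

Each expansion multiplies at most $d$ affine factors and has $O(d^{\kappa+1})$ coefficients. There are at most $d+1$ choices of $i$. So each instance, product and tuple of rows costs $O(d^{\kappa+3})$ operations, and there are at most $l(n+1)$ products. □

For $T\subseteq[d]$ and a partition $\pi$ of $T$, let $P(T,\pi)$ be the probability that $\Pi|_T=\pi$ and that all of $[d]\setminus T$ precedes all of $T$.

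**Lemma 7.** *If the width is at least $k\ge1$, there is $\eta>0$ such that $P(T,\pi)\ge(\eta/d)^d$ for all $d$, all $T\subseteq[d]$ and all partitions $\pi$ of $T$ into $k$ blocks.*

*Proof.* By Kingman's theorem, with positive probability $\Pi$ has $k$ blocks of positive frequency. Hence there is an integer $C$ such that, with probability at least $1/C$, there are $k$ blocks that each contain at least $d$ elements of $[Cd]$ for every $d\ge1$.

On this event, choose $d$ such elements from each of the $k$ blocks. Map $[d]\setminus T$ bijectively to the first $d-|T|$ chosen elements in the order $\prec$. Each block retains at least $|T|$ chosen elements. We can thus map the $k$ parts of $\pi$ injectively into the remainders of the $k$ different blocks.

So, along some injection $[d]\to[Cd]$, the scheme shows the pattern that defines $P(T,\pi)$. By exchangeability, each fixed injection does so with probability $P(T,\pi)$. A union bound gives $(Cd)^dP(T,\pi)\ge1/C$. Take $\eta=C^{-2}$. □

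*Proof of Theorem 4.* Let $D(B)$ be the fraction of rows that equal $1$ throughout $B$. For $j\in T\subseteq[d]$, put

$$q_j(T)=\mathbb E\Big[\mathbf 1\big[[d]\setminus S_j=T\big]\prod_{B\in\Pi|_T}D(B)\Big].$$

Let $x\in\{0,1\}^d$ have zero set $Z$, and let $j\in Z$. The integrand of (2) for feature $j$ equals $-1$ if $S_j\cap Z=\emptyset$ and $R$ equals $1$ outside $S_j$. Otherwise it equals $0$. Hence

$$-\Phi_j(f_d,x,D)=\sum_{T\supseteq Z}q_j(T). \tag{10}$$

Möbius inversion over the sets $Z\ni j$ recovers every $q_j(T)$. For nonempty $T$, summing over its possible first elements gives

$$\sum_{j\in T}q_j(T)=\sum_{\pi}P(T,\pi)\prod_{B\in\pi}D(B), \tag{11}$$

where $\pi$ ranges over the partitions of $T$.

The rule has width at least $1$, so the coefficient $P(T,\{T\})$ of $D(T)$ is positive by Lemma 7. All other terms involve only proper subsets of $T$. By induction on $|T|$, all numbers $D(T)$ are determined. They determine $D$ by inclusion–exclusion. Finally, there are at least $2^{db}/b!\ge(2^d/b)^b$ backgrounds with $b$ rows. □

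*Proof of Theorem 5.* We combine the split-and-list reduction of Williams (2005) with an interpolation that isolates the partitions with $k$ blocks. We may assume $\varepsilon\le1$.

Take a formula with $v$ variables and bounded clause length. We may assume that the number of clauses is polynomial in $v$ and, by repeating clauses, at least $v$. Introduce one feature per clause and $k$ tag features, and let $d$ be their total number.

Split the variables into groups $0,\dots,k$ of size at most $\lceil v/(k+1)\rceil$. For each assignment to group $a$, form a binary vector. It has ones exactly at the clauses that the assignment satisfies and, if $a\ge1$, at tag $a$. The vectors of group $0$ are the instances. The other vectors form a background $D$ with $b$ rows.

The zero set $Z$ of an instance contains all tags. So any $k$ rows whose ones cover $Z$ come from $k$ different groups. The formula is therefore satisfiable if and only if the zero set of some instance can be covered by $k$ rows.

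For $t\in[d]$, let $D_t$ arise from $D$ by adding $(t-1)b$ zero rows. Then $D_t(B)=D(B)/t$ for nonempty $B$. By (10),

$$-\sum_{j\in Z}\Phi_j(f_d,x,D_t)=\sum_{a=1}^d\gamma_a\,t^{-a}, \tag{12}$$

where $\gamma_a$ is the sum of the nonnegative terms whose partition has $a$ blocks.

If $Z$ cannot be covered by $k$ rows, then $\gamma_k=0$. Otherwise, assign each element of $Z$ to one of $k$ covering rows that has a one there. Because of the tags, this gives a partition of $Z$ into exactly $k$ blocks $B$, each with $D(B)\ge1/b$. By (11) and Lemma 7,

$$\gamma_k\ge(\eta/d)^d\,b^{-k}=2^{-O(d\log d)}.$$

After multiplication by $t^d$, the right side of (12) is a polynomial of degree less than $d$. The Lagrange basis polynomials for the nodes $1,\dots,d$ have coefficients of absolute value at most $(d+1)!$. Attributions with error $2^{-d^2}$ therefore determine $\gamma_k$ with error $2^{-d^2+O(d\log d)}$. For large $d$, this distinguishes the two cases.

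We make $d$ calls to the assumed algorithm, each with $s\le dk\,2^{\lceil v/(k+1)\rceil}$. The remaining work takes time $s\,\mathrm{poly}(d)$. Satisfiability is thus decided in time $2^{(1-\varepsilon/(k+1))v}\,\mathrm{poly}(v)$ for every fixed clause length, contradicting SETH. □
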